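# Sharp Bounds on the Bayes Regret of Data-Driven Black-Box Optimization under a Dirichlet Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the data-driven Bayesian nonparametric optimization (DaBNO) of Wang et al. (2020) can be improved when the optimality gap is averaged over its own Dirichlet process prior. We assume only that the cost is continuous on compact design and input spaces. With concentration $\alpha$ and $s$ observations, consider the rise in the expected optimal value caused by mixing a fraction $\alpha/(\alpha+s)$ of the base distribution into the true distribution. The smallest average gap of any method lies between $1-\ln2$ and $1$ times this rise, and neither universal constant can be improved. For each fixed problem, $s$ times the smallest average gap converges to $\alpha\Delta/2$. The number $\Delta$ is explicit, is at most the range of the cost, and is positive unless one design is optimal for all inputs in the support of the base distribution. Sample average approximation attains the same limit. The finite-sample lower bound rests on a new convex order inequality between a Dirichlet process and its samples.

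## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X}\ f(x,P),\qquad f(x,P)=\int_\Omega h(x,u)\,P(du),\tag{1}$$

where $h$ is a black-box cost and $P$ is known only through independent observations $D_s=(u_1,\dots,u_s)$. A design $\hat x$ is judged by its optimality gap $f(\hat x,P)-\min_xf(x,P)$. Two examples will be solved in Section 5.

*EXAMPLE 1 (Launching a Product)* A firm launches at scale $x\in[0,1]$ with unit cost $\tau$, and $u\in\{0,1\}$ records whether a customer buys. Then $h(x,u)=x(\tau-u)$.

*EXAMPLE 2 (Single-Period Inventory)* A firm stocks $x$ units against demand $u$. With holding cost $c_1>0$ and backorder cost $c_2>0$, the cost is $h(x,u)=c_1(x-u)_++c_2(u-x)_+$.

### 1.1. Motivation

Wang et al. (2020) give $P$ a Dirichlet process prior $DP(\alpha,P^0)$ and choose the design $x_s$ that minimizes the posterior expectation of $f(x,P)$. Under Lipschitz conditions on $h$ and its gradient, and with an invertible Hessian $V$ at the optimum $x^*$, their Theorem 2 gives $\sqrt s(x_s-x^*)\leadsto N(0,\Sigma)$. At an interior optimum, the gap is then of order $1/s$.

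This leaves three questions. First, the regularity conditions are hard to check for a black box, and the theorem does not say what happens without them. Second, a limit theorem does not say how many observations are needed. Third, it is unclear whether another method could do better, or how much DaBNO gains over sample average approximation (SAA). We answer these questions for the *Bayes regret*, which is the gap averaged over the prior and the data.

### 1.2. Literature Review

Wu et al. (2018) study Bayesian formulations of (1) with parametric priors. For Dirichlet process priors, Bariletto and Ho (2024) bound the gap at a fixed $P$ through uniform deviations of the empirical risk, and Ye (2026) gives regret bounds for policy learning in terms of the VC dimension. Both kinds of bound depend on the complexity of the decision class. Lam (2021) shows that regularized, robust and Bayesian reformulations cannot improve on SAA to first order at a fixed $P$. That result requires a twice differentiable objective and solutions with a linear expansion.

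In decision analysis, the Bayes regret is the value of perfect information minus the value of sample information. Raiffa and Schlaifer (1961) compute these values for particular losses under conjugate priors, and Aldridge (2026) gives covariance identities for the value of information. Xu and Raginsky (2022) study general losses. For regular models with $p$ parameters, they obtain upper bounds of order $p/s$ for logarithmic and quadratic losses and $\sqrt{p/s}$ for general bounded losses. Hafez-Kolahi et al. (2021) give rate-distortion lower bounds. We know of no earlier result that determines the Bayes regret under a Dirichlet process prior for every continuous cost, either up to a universal factor or asymptotically.

Our bounds use an averaged form of the contamination curve of Dupačová (1986). The upper bound is a short consequence of the linearity of the posterior mean, a familiar feature of conjugate priors (Diaconis and Ylvisaker 1979). The lower bound compares a Pólya urn with its limit. Arratia et al. (2006) and Goldstein and Reinert (2013) bound distances between these objects, which gives additive errors. We need a multiplicative bound, and obtain it from the convex order. Osband and Van Roy (2017) use this order for a different comparison, between Dirichlet and Gaussian posteriors.

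### 1.3. Our Contributions

All results concern problem (1) with a continuous cost on compact spaces and $P\sim DP(\alpha,P^0)$.

1. We prove a ***finite-sample lower bound*** for every problem and every method. The DaBNO solution meets it within the factor $1/(1-\ln2)<3.26$, which is the best universal factor.

2. We establish a ***convex order inequality***. A posterior mean computed with concentration $\alpha\ln2$ in place of $\alpha$ is still less variable than the Dirichlet process itself. The number $\ln2$ cannot be lowered.

3. We find the ***exact asymptotic constant*** of the Bayes regret, without smoothness, convexity or uniqueness assumptions. SAA has the same constant, and optimizing against one posterior draw doubles it.

Section 2 gives the finite-sample bounds and Section 3 the convex order inequality. Section 4 treats the limit. Section 5 solves the examples and Section 6 concludes. The proofs follow the references.

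## 2. Bayes regret of DaBNO and its finite-sample bounds

### 2.1. The Bayes regret

**Assumption 1.** *$\mathcal X$ and $\Omega$ are compact metric spaces, and $h$ is continuous on $\mathcal X\times\Omega$.*

This is weaker than the assumptions of Wang et al. (2020). It allows finite and infinite-dimensional design spaces. Write

$$v(P)=\min_xf(x,P),\qquad \operatorname{osc}(h)=\max_{x,u,u'}|h(x,u)-h(x,u')|.$$

Let $x^*(P)$ be a minimizer of $f(\cdot,P)$. All minimizers are chosen measurably.

Fix $\alpha>0$ and a distribution $P^0$ on $\Omega$. Let $P\sim DP(\alpha,P^0)$ and, given $P$, let $u_1,u_2,\dots$ be independent with law $P$. The posterior is $DP(\alpha+s,\bar P_s)$ (Ferguson 1973), where

$$\bar P_s=\frac{\alpha P^0+\sum_{j\le s}\delta_{u_j}}{\alpha+s}.$$

The weight of $P^0$ in this mean is $\epsilon_s=\alpha/(\alpha+s)$. The DaBNO objective equals $f(x,\bar P_s)$ (Wang et al. 2020, Lemma 1), and $x_s$ denotes its minimizer.

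A *method* is a measurable choice of design $\hat x$ based on $D_s$ and on independent randomness. It may use complete knowledge of $h$. The Kriging algorithm DaBNO-K of Wang et al. is therefore a method for every simulation budget. Define

$$\operatorname{Reg}(\hat x)=E[f(\hat x,P)-v(P)],\qquad R_s=Ev(\bar P_s)-Ev(P).$$

We compare $R_s$ with two quantities that do not involve data:

$$C(\epsilon)=Ev\big((1-\epsilon)P+\epsilon P^0\big)-Ev(P),\qquad \Delta=E\big[f(x^*(P),P^0)-v(P)\big].$$

The function $C$ on $[0,1]$ is the averaged contamination curve. The number $\Delta$ is the expected extra cost of running the design that is optimal for $P$ under $P^0$. We call a problem *trivial* if one design minimizes $h(\cdot,u)$ for all $u\in\operatorname{supp}P^0$.

**Lemma 1.** *Suppose Assumption 1 holds.*

*(i) Every method satisfies $\operatorname{Reg}(\hat x)\ge R_s=\operatorname{Reg}(x_s)$, and $R_s$ is nonincreasing in $s$.*

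*(ii) Almost surely, all minimizers $x$ of $f(\cdot,P)$ give the same function $h(x,\cdot)$ on $\operatorname{supp}P^0$. In particular, $\Delta$ does not depend on the choice of $x^*$.*

*(iii) $C$ is continuous, concave and nondecreasing, with $C(0)=0$, $C(1)=R_0$ and $C'(0)=\Delta$. Moreover, $R_0\le\Delta\le\operatorname{osc}(h)$.*

*(iv) $R_0$ and $\Delta$ vanish if the problem is trivial, and are positive otherwise.*

### 2.2. Finite-sample properties of the Bayes regret

Throughout, $\theta=\ln2$ and $\kappa=1-\ln2=0.3068\ldots$. We write $H_n=\sum_{j\le n}1/j$, with $H_0=0$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) (Two-sided bound) For all $\alpha$, $P^0$ and $s\ge0$,*

$$\kappa\,C(\epsilon_s)\ \le\ C(\kappa\epsilon_s)\ \le\ R_s\ \le\ C(\epsilon_s).$$

*(ii) (Sharpness) Fix $s\ge1$. Over all priors and nontrivial problems, the supremum of $R_s/C(\epsilon_s)$ is $1$, and the infimum is at most*

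$$\kappa_s=1-s\ln\big(1+e^{-H_{s-1}}\big).$$

*Since $\kappa_1=\kappa$, no larger constant can replace $\kappa$ in (i).*

Part (ii) is proved with Example 1, whose cost satisfies the Lipschitz conditions of Wang et al. The theorem has the following consequences for data collection.

**Corollary 1.** *Suppose Assumption 1 holds.*

*(i) (Dimension-free rate) We have $\kappa\epsilon_sR_0\le R_s\le\epsilon_s\Delta\le\epsilon_s\operatorname{osc}(h)$. For $s\ge1$, the regret of SAA is also at most $\epsilon_s\operatorname{osc}(h)$.*

*(ii) (Required sample size) Let $0<\delta<R_0$, and let $\epsilon^*$ solve $C(\epsilon^*)=\delta$. The least $s$ at which some method has regret at most $\delta$ satisfies*

$$\kappa\alpha/\epsilon^*\le\alpha+s\le\alpha/\epsilon^*+1.$$

*(iii) (Further data) Given $D_s$, let $\hat R=v(\bar P_s)-E[v(P)\mid D_s]$. For every method that uses $n$ further observations, the expected gap given $D_s$ is at least $\kappa\hat R(\alpha+s)/(\alpha+s+n)$.*

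**Remark 1.** A supremum is at least an average. Hence $C(\kappa\epsilon_s)$ is also a lower bound on the minimax expected gap for the given $h$, for each choice of $\alpha$ and $P^0$. The upper bounds concern the prior average only. At an individual $P$, the expected gap may be larger or smaller than $R_s$.

## 3. A convex order inequality for the Dirichlet process

By Jensen's inequality, $\bar P_s=E[P\mid D_s]$ is less variable than $P$ under every convex functional. The next theorem shows how far $\bar P_s$ can be pushed away from $P^0$ before this fails.

**Theorem 2.** *Let $\Omega$ be a compact metric space. For all $\alpha$, $P^0$ and $s$, and every weakly continuous convex function $\Psi$ on the distributions on $\Omega$,*

$$E\,\Psi\left(\frac{(\alpha\ln2)P^0+\sum_{j\le s}\delta_{u_j}}{\alpha\ln2+s}\right)\le E\,\Psi(P).\tag{2}$$

*The statement is false if $\ln2$ is replaced by a smaller positive number.*

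The data in (2) are generated under $DP(\alpha,P^0)$, so the measure on the left is not their posterior mean. The proof breaks the Dirichlet process into many pieces of small concentration and handles one piece at a time. In the limit of a vanishing piece, the comparison becomes a scalar inequality for uniform order statistics.

## 4. Convergence analysis of the Bayes regret

For a fixed nontrivial problem, the ratio in Theorem 1 converges, and its limit does not depend on the problem.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $\alpha$ and $P^0$.*

*(i) (Optimal constant) As $s\to\infty$,*

$$sR_s\to\frac{\alpha\Delta}2.$$

*For a nontrivial problem, $R_s/C(\epsilon_s)\to1/2$.*

*(ii) (SAA and other priors) Fix $\alpha'\ge0$ and a distribution $Q$ supported in $\operatorname{supp}P^0$. If $x_s'$ minimizes $\alpha'f(x,Q)+\sum_{j\le s}h(x,u_j)$, then $s\operatorname{Reg}(x_s')\to\alpha\Delta/2$. The case $\alpha'=0$ is SAA.*

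*(iii) (One posterior draw) If $P'$ is drawn from the posterior, then $\operatorname{Reg}(x^*(P'))=\epsilon_s\Delta$ for every $s$.*

Thus no method has Bayes regret $o(1/s)$ on any nontrivial problem. Even under its own prior, DaBNO improves on SAA by only $o(1/s)$. The method in (iii) is the randomized objective of Lyddon et al. (2018). Its factor of two resembles the classical bound of Cover and Hart (1967) in classification.

Theorem 3 also constrains the covariance in the central limit theorem of Wang et al.

**Corollary 2.** *Suppose Assumption 1 holds with $\mathcal X\subset\mathbb R^d$. Let $\mathcal A$ be a measurable set of distributions $P$ for which $x^*(P)$ is interior, $f(\cdot,P)$ is twice differentiable there with Hessian $V_P$, and $\sqrt s(x_s-x^*(P))\leadsto N(0,\Sigma_P)$ under sampling from $P$. Then, for every $d$,*

$$E\big[\operatorname{tr}(V_P\Sigma_P);\,P\in\mathcal A\big]\le\alpha\Delta\le\alpha\operatorname{osc}(h).$$

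**Remark 2.** The convergence to $1/2$ is not uniform over problems and priors. Indeed, $\kappa_s\to1-e^{-\gamma}=0.4385\ldots$, where $\gamma$ is Euler's constant.

## 5. Examples

For $W\sim\mathrm{Beta}(a,b)$ and $0<q<1$, differentiation of $q^a(1-q)^b$ gives

$$E\Big[W-\frac a{a+b};\,W>q\Big]=\frac{q^a(1-q)^b}{(a+b)B(a,b)}.\tag{3}$$

### 5.1. The launch problem and the sharpness of Theorem 1

In Example 1, let $P^0$ be Bernoulli with mean $\tau\in(0,1)$. The mean $W$ of $P$ is $\mathrm{Beta}(a,b)$, with $a=\alpha\tau$ and $b=\alpha(1-\tau)$. We have $v(P)=-(W-\tau)_+$, so $C(\epsilon)=\epsilon R_0$. By (3),

$$R_0=\tau^{1+a}(1-\tau)^{1+b}\frac{\Gamma(1+\alpha)}{\Gamma(1+a)\Gamma(1+b)}.$$

Let $K=\sum_{j\le s}u_j$, and suppose $s\ge1$ and $s\tau\le1$. Since $EK=s\tau$,

$$R_0-R_s=\frac{E(K-s\tau)_+}{\alpha+s}=\frac{E(s\tau-K)_+}{\alpha+s}=\frac{s\tau\Pr(K=0)}{\alpha+s}.$$

Consequently,

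$$1-\frac{R_s}{R_0}=\frac s{\alpha+s}\,\tau^{-a}(1-\tau)^{-b}\,\frac{\Gamma(1+a)\Gamma(1+b)}{\Gamma(1+\alpha)}\prod_{j=1}^{s-1}\frac{b+j}{\alpha+j}.\tag{4}$$

As $\tau\to0$ with $\alpha$ fixed, (4) tends to $1-\epsilon_s$. Hence $R_s/C(\epsilon_s)\to1$.

As $\alpha\to0$ with $\tau$ fixed, the ratio of gamma functions is $1+O(\alpha^2)$. Expanding (4) to first order gives

$$\frac{R_s}{C(\epsilon_s)}\to1+s\big[\tau\ln\tau+(1-\tau)\ln(1-\tau)+\tau H_{s-1}\big].$$

The choice $\tau=1/(1+e^{H_{s-1}})$ is allowed, because $H_{s-1}\ge\ln s$. It makes this limit equal to $\kappa_s$.

### 5.2. The inventory problem

In Example 2, take $\mathcal X=\Omega=[0,1]$, $\alpha=1$ and a uniform $P^0$. Let $F$ be the distribution function of $P$, and let $\tau=c_2/(c_1+c_2)$. Then

$$f(x,P)=c_2\int u\,dP+(c_1+c_2)\int_0^x(F(y)-\tau)\,dy.$$

The smallest minimizer exceeds $y$ exactly when $F(y)<\tau$. Also, $F(y)\sim\mathrm{Beta}(y,1-y)$ and $B(y,1-y)=\pi/\sin\pi y$. By (3),

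$$\frac\Delta{c_1+c_2}=\int_0^1E[y-F(y);F(y)<\tau]\,dy=\int_0^1\tau^y(1-\tau)^{1-y}\frac{\sin\pi y}\pi\,dy=\frac1{\pi^2+\ln^2(c_2/c_1)}.$$

Theorem 3 gives

$$R_s\sim\frac{c_1+c_2}{2s\,[\pi^2+\ln^2(c_2/c_1)]}.$$

Here $h$ is not differentiable and $P$ is almost surely discrete, so the normal limit of Wang et al. does not apply.

## 6. Conclusion

For continuous costs on compact spaces, with the gap averaged over a Dirichlet process prior, we found that: 1) the best possible regret is determined at every sample size, within the sharp factor $1/(1-\ln2)$, by a contamination curve; 2) it is asymptotic to $\alpha\Delta/(2s)$ on every nontrivial problem; and 3) DaBNO and SAA both attain this limit.

We have not determined whether $\kappa_s$ is the best lower constant for each fixed $s\ge2$. Our proofs also use the linearity of (1) in $P$. They do not cover simulators that consume several independent draws from $P$ in one run.

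---

# Proofs of Statements

Put $M=\max|h|$, and extend $f$ and $v$ to finite signed measures. The function $v$ is concave, positively homogeneous and $M$-Lipschitz in the total variation norm $\|\cdot\|$. The family $\{h(x,\cdot)\}$ is compact in the uniform norm. Hence, if $\mu_n\to\mu$ weakly with bounded norms, then $f(\cdot,\mu_n)\to f(\cdot,\mu)$ uniformly and $v(\mu_n)\to v(\mu)$.

We use four standard facts.

**(F1)** (Danskin 1966) The right derivative of $\eta\mapsto v(\mu+\eta\mu')$ at $0$ is the minimum of $f(x,\mu')$ over the minimizers $x$ of $f(\cdot,\mu)$.

**(F2)** Let $\{(w_i,z_i)\}$ be a Poisson process on $(0,\infty)\times\Omega$ with intensity $\alpha w^{-1}e^{-w}dw\,P^0(dz)$, and let $\xi=\sum w_i\delta_{z_i}$. Then $P=\xi/\|\xi\|$ has law $DP(\alpha,P^0)$ and is independent of $\|\xi\|\sim\mathrm{Gamma}(\alpha,1)$ (Ghosal and van der Vaart 2017, Chapter 4). For measurable $F\ge0$, the Mecke equation (Last and Penrose 2017, Theorem 4.1) reads

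$$E\sum_iF(w_i,z_i,\xi)=\alpha\iint EF(w,z,\xi+w\delta_z)\,w^{-1}e^{-w}\,dw\,P^0(dz).$$

**(F3)** For fixed $\alpha$ and $s$, the law of $(P,D_s)$ is weakly continuous in $P^0$. To see this, use the stick-breaking representation. Keep the weights and the indices of the sampled atoms fixed, and couple the atom locations so that they converge almost surely.

**(F4)** (Karamata; Feller 1971, Section XIII.5) Suppose $b_s\ge0$, $c>0$ and $\sum b_s\zeta^s\sim c(1-\zeta)^{-\alpha}$ as $\zeta\uparrow1$. Then $\sum_{s\le n}b_s\sim cn^\alpha/\Gamma(\alpha+1)$.

## EC.1. Proof of the basic properties (Lemma 1)

**Proof of (i).** Conditioning on the data gives $Ef(\hat x,P)=Ef(\hat x,\bar P_s)\ge Ev(\bar P_s)$, with equality for $x_s$. A method may ignore its last observation, so $R_{s+1}\le R_s$.

**Proof of (ii).** For fixed $\xi$ and $z$, the concave function $w\mapsto v(\xi+w\delta_z)$ is differentiable outside a countable set. Apply the Mecke equation with $F(w,z,\mu)$ the indicator that $\eta\mapsto v(\mu+\eta\delta_z)$ is not differentiable at $0$. The right side is zero. So, almost surely, $\eta\mapsto v(\xi+\eta\delta_{z_i})$ is differentiable at $0$ for every $i$.

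Every minimizer $x$ satisfies $v(\xi+\eta\delta_{z_i})\le v(\xi)+\eta h(x,z_i)$ for all real $\eta$. Therefore

$$h(x,z_i)=\frac d{d\eta}v(\xi+\eta\delta_{z_i})\Big|_{\eta=0}.\tag{EC.1}$$

The right side does not depend on $x$. The $z_i$ are almost surely dense in $\operatorname{supp}P^0$, and continuity of $h$ finishes the proof.

**Proof of (iii).** Continuity and concavity come from $v$. Jensen's inequality gives $C(\epsilon)\le C(1)=R_0$, so the concave function $C$ is nondecreasing. By (F1), part (ii) and bounded convergence, $C'(0)=\Delta$. Concavity gives $R_0\le\Delta$, and $\Delta\le\operatorname{osc}(h)$ follows from the definition.

**Proof of (iv).** By (iii), $R_0=0$ if and only if $C\equiv0$, which holds if and only if $\Delta=0$. A trivial problem has $R_0=0$.

Conversely, suppose $R_0=0$, and let $x_0$ minimize $f(\cdot,P^0)$. The nonnegative continuous function $f(x_0,P)-v(P)$ has mean zero, so it vanishes on the support of the prior. That support contains $\delta_u$ for each $u\in\operatorname{supp}P^0$, because the first stick-breaking atom can be near $u$ with weight near $1$. Hence the problem is trivial. ∎

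## EC.2. Proof of the convex order inequality (Theorem 2)

We first prove the scalar inequality. Recall that $\theta=\ln2=0.6931\ldots$.

**Lemma EC.1.** *Let $b>0$, let $1\le k\le s$ be integers, and let $U_k\sim\mathrm{Beta}(k,s+1-k)$. Put $L(q)=\int_q^1w^{-1}(1-w)^{b-1}dw$. If $L(q)=EL(U_k)$, then*

$$(1-q)^b\ge\frac{s+b}{s+\theta b}\,E(1-U_k)^b.$$

**Proof.** *Reduction to one integral.* Write $i=s-k$. The right side equals

$$r_k=\frac s{s+\theta b}\prod_{l=i+1}^{s-1}\frac l{l+b}.$$

Define $q_k$ by $(1-q_k)^b=r_k$, and set $r_{s+1}=0$ and $q_{s+1}=U_{s+1}=1$. Then $r_{k+1}=r_k\,i/(i+b)$. Since $L$ decreases, we must show $L(q_k)\le EL(U_k)$. By summation, it suffices to show for all $k$ that

$$L(q_k)-L(q_{k+1})\le EL(U_k)-EL(U_{k+1}).\tag{EC.2}$$

We have $\Pr(U_k<w)-\Pr(U_{k+1}<w)=\binom skw^k(1-w)^i$. So the right side of (EC.2) is

$$\binom skB(k,i+b)=\frac{r_k}{i+b}\cdot\frac{s+\theta b}k.$$

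On the left side, substitute $1-w=e^{-y-T(\eta)}$ for $0<\eta<1$, where

$$y=-\frac1b\ln r_k,\qquad T(\eta)=-\frac1b\ln\Big(1-\frac{b\eta}{i+b}\Big).$$

Then $(1-w)^{b-1}dw=r_k\,d\eta/(i+b)$ and $1/w=1+1/(e^{y+T(\eta)}-1)$. Thus (EC.2) is equivalent to

$$I:=\int_0^1\frac{d\eta}{e^{y+T(\eta)}-1}\le\frac{i+\theta b}k.\tag{EC.3}$$

*Two elementary bounds.* The inequality $\ln(1+t)\ge t/(1+t/2)$ for $t\ge0$ gives

$$y\ge\frac\theta{s+\theta b/2}+\sum_{l=1}^{k-1}\frac1{i+l+b/2}.\tag{EC.4}$$

For $x>0$, let $\chi(x)=(1-e^{-1/x})^{-1}-x$. With $t=1/(2x)$, we have $2\chi(x)=1+\coth t-1/t$. The function $\coth t-1/t$ increases from $0$, because $\sinh t>t$. Hence $\chi$ decreases and $\chi>1/2$. Put $\beta=\chi(1)=1/(e-1)<0.582$. The definition of $\chi$ gives

$$e^{1/x}\ge\frac{x+c}{x+c-1}\quad\text{for }c\ge\chi(x),\tag{EC.5}$$

with equality at $c=\chi(x)$.

*Case 1: $i\ge1$.* Put $n=i+\theta b>1$, $\sigma=n+k>2$ and

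$$y_0=\frac\theta\sigma+\sum_{l=1}^{k-1}\frac1{n+l}.$$

Each term in (EC.4) is at least the corresponding term of $y_0$. If $k\ge2$, the term $l=1$ has a surplus of at least $(\theta-\frac12)b/(n+1)^2$. If $k=1$, the first term has a surplus of at least $\frac12\theta^2b/(n+1)^2$, which is larger. In both cases,

$$y-y_0\ge\frac{(\theta-\frac12)b}{4n^2}\ge0.048\,\frac b{n^2}.$$

The function $T$ is convex, with $T'(1-\theta)=1/n$ and $T(1-\theta)=b^{-1}\ln(1+(1-\theta)b/n)$. Its tangent at $1-\theta$, together with $\ln(1+t)\ge t-t^2/2$, gives

$$T(\eta)\ge\frac\eta n-\frac{(1-\theta)^2b}{2n^2}\ge\frac\eta n-0.048\,\frac b{n^2}.$$

Hence $y+T(\eta)\ge y_0+\eta/n$. With $c=\chi(n)$, integration yields

$$I\le n\ln\Big(1+\frac{1-e^{-1/n}}{e^{y_0}-1}\Big)=n\ln\Big(1+\frac1{(n+c)(e^{y_0}-1)}\Big).$$

Apply (EC.5) with this $c$ at $x=n+1,\dots,n+k-1$. The product telescopes to give $(n+c)e^{y_0}\ge(\sigma-1+c)e^{\theta/\sigma}$. Therefore

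$$\begin{aligned}(n+c)(e^{y_0}-1)&\ge k-1+(\sigma-\tfrac12)(e^{\theta/\sigma}-1)\\&\ge k-1+\theta\Big(1-\frac1{2\sigma}\Big)\Big(1+\frac\theta{2\sigma}\Big).\end{aligned}$$

The last term increases with $\sigma$. At $\sigma=2$ it exceeds $0.6>\beta\ge\chi(k)$. The equality case of (EC.5) now gives

$$I\le n\ln\Big(1+\frac1{k-1+\chi(k)}\Big)=\frac nk,$$

which is (EC.3).

*Case 2: $i=0$.* Now $k=s$ and $e^{-T(\eta)}=(1-\eta)^{1/b}$. A geometric expansion gives $I=bS$, where $S=\sum_{j\ge1}e^{-jy}/(b+j)$. We must prove $1/S\ge s/\theta$.

Put $\lambda=e^y-1$ and $\Lambda(\lambda)=1/\ln(1+1/\lambda)$. The weights $\Lambda(\lambda)e^{-jy}/j$ form a distribution on $j\ge1$ with mean $\Lambda(\lambda)/\lambda$. Jensen's inequality for the concave function $j/(b+j)$ gives

$$1/S\ge\Lambda(\lambda)+b\lambda.\tag{EC.6}$$

The formula $\Lambda(\lambda)=\int_0^1\lambda^t(1+\lambda)^{1-t}dt$ shows that $\Lambda(\lambda)-\lambda$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. Since $\Lambda(0)=0$ and $\Lambda(1)=1/\theta$,

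$$\Lambda(\lambda)\ge\lambda/\theta\quad(\lambda\le1),\qquad\Lambda(\lambda)\ge\lambda+1/\theta-1\quad(\lambda\ge1).\tag{EC.7}$$

Below we use $1.44<1/\theta<1.45$.

Suppose $s=1$. Apply (EC.4), and then (EC.5) with $x=1/\theta+b/2$ and $c=\chi(1/\theta)=2-1/\theta$. This gives $\lambda\ge1/(1+b/2)$. The right side of (EC.6) increases in $\lambda$, so

$$\frac1S\ge\frac{1/\theta+b}{1+b/2}\ge\frac1\theta.$$

Suppose $s\ge2$. Applying (EC.4), and (EC.5) with $c=\beta$, gives

$$(\beta+b/2)e^y\ge(s-1+\beta+b/2)\Big(1+\frac\theta{s+\theta b/2}\Big)\ge s-1+\beta+b/2+\tfrac34\theta.$$

The second step uses $s-1+\beta\ge3s/4$. Since $3\theta/4>1/2$, we obtain $\lambda\ge(s-\frac12)/(\beta+b/2)$.

If $\lambda\le1$, then (EC.6), (EC.7) and $1/\theta\ge2\beta$ give

$$1/S\ge(1/\theta+b)\lambda\ge2s-1\ge s/\theta.$$

If $\lambda\ge1$, then (EC.6), (EC.7) and $\beta>1/2$ give

$$1/S\ge(1+b)\lambda+1/\theta-1\ge(s-\tfrac12)/\beta+0.44\ge1.7s-0.41\ge s/\theta.$$

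This proves (EC.3) in all cases. ∎

**Lemma EC.2.** *Fix $\theta'\in(\theta,1)$, $\alpha>0$ and $s$. There is $a_0>0$ such that the following holds for $0<a\le a_0$, $0<b\le\alpha$ and integers $0\le n\le s$. Let $W\sim\mathrm{Beta}(a,b)$, let $K$ given $W$ be $\mathrm{Bin}(n,W)$, and put*

$$Y=\frac{\theta'a+K}{\theta'(a+b)+n}.$$

*Then $E\psi(Y)\le E\psi(W)$ for every continuous convex $\psi$ on $[0,1]$.*

**Proof.** For $n=0$, this is Jensen's inequality. Fix $1\le k\le n\le s$, and let $U\sim\mathrm{Beta}(k,n+1-k)$. For $a,b\ge0$, put

$$c=a+b,\qquad p(w)=w^{a-1}(1-w)^{b-1},\qquad\rho(w)=w^a(1-w)^b.$$

Since $p(w)\le1/(w(1-w))$ and $U$ has a bounded density, $E\int_q^Up(w)\,dw$ is jointly continuous in $(q,a,b)\in(0,1)\times[0,\infty)^2$. It is strictly decreasing in $q$ and changes sign. Its zero $q=q(a,b)$ is therefore continuous on $[0,\infty)^2$, and so is

$$J(a,b)=\frac{n+c}{\rho(q)}\,E\int_q^U(w-q)p(w)\,dw.$$

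From $\rho'(w)=(a-cw)p(w)$ and the definition of $q$,

$$\frac{E\rho(U)}{\rho(q)}=1-\frac{c\,J(a,b)}{n+c}.$$

Lemma EC.1, with $n$ in place of $s$, says that $J(0,b)\ge1-\theta$ for $b>0$. By continuity, this also holds at $b=0$. By uniform continuity, there is $a_0>0$ such that $J\ge1-\theta'$ on $[0,a_0]\times[0,\alpha]$ for all the finitely many pairs $(k,n)$. On this rectangle,

$$\frac{n+c}{n+\theta'c}\,E\rho(U)\le\rho(q).\tag{EC.8}$$

Now let $a,b>0$. Realize $K$ as the number of $n$ independent uniforms below $W$, and $U$ as their $k$th order statistic. Then $\{K\ge k\}=\{W>U\}$. The definition of $q$ gives $\Pr(K\ge k)=\Pr(W>q)$. Also,

$$Y-\frac ac=\frac{n+c}{n+\theta'c}\Big(E[W\mid K]-\frac ac\Big).$$

By (3) and (EC.8), $E[Y-a/c;K\ge k]\le E[W-a/c;W>q]$. The two events have equal probability, so for every real $t$,

$$E[Y-t;K\ge k]\le E[W-t;W>q]\le E(W-t)_+.$$

Since $EY=EW$, the outer inequality also holds for $k=0$. It is immediate for $k=n+1$. The event $\{Y>t\}$ has the form $\{K\ge k\}$, so $E(Y-t)_+\le E(W-t)_+$ for all $t$. Together with equality of the means, this is the asserted convex order. ∎

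**Proof of (2).** Fix $\theta'\in(\theta,1)$, and take $m$ so large that $a=\alpha/m\le a_0$. For $j\le m$ and $n\le s$, let $w$ be Dirichlet with $j$ parameters equal to $a$. Given $w$, let $N$ be multinomial with $n$ trials and probabilities $w$. We claim that

$$E\psi\Big(\frac{\theta'a\mathbf 1+N}{\theta'ja+n}\Big)\le E\psi(w)\tag{EC.9}$$

for every continuous convex $\psi$ on the simplex.

We use induction on $j$. The case $j=1$ is an equality. For $j\ge2$, write $w=(W,(1-W)w')$ and $N=(K,N')$. Then $W\sim\mathrm{Beta}(a,b)$ with $b=(j-1)a$. The vector $w'$ is Dirichlet and independent of $(W,K)$. Given $(W,K,w')$, the vector $N'$ is multinomial with $n-K$ trials and probabilities $w'$. With $Y$ as in Lemma EC.2, the argument on the left of (EC.9) is

$$\Big(Y,\ (1-Y)\frac{\theta'a\mathbf 1+N'}{\theta'b+n-K}\Big).$$

Condition on $K$ and apply the induction hypothesis. This bounds the left side by $E\psi(Y,(1-Y)w')$. The function $y\mapsto E\psi(y,(1-y)w')$ is convex, so Lemma EC.2 completes the induction.

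Choose points $z_1,z_2,\dots$ such that $Q_m=m^{-1}\sum_{i\le m}\delta_{z_i}\to P^0$ weakly. Almost every independent sample from $P^0$ has this property. For $j=m$, the measure $\sum w_i\delta_{z_i}$ has law $DP(\alpha,Q_m)$. So (EC.9), with $\psi(w)=\Psi(\sum w_i\delta_{z_i})$, is inequality (2) with base $Q_m$ and with $\theta'$ in place of $\ln2$. Let $m\to\infty$ using (F3), and then let $\theta'\downarrow\theta$. ∎

The optimality of $\ln2$ is proved in the next section.

## EC.3. Proof of the finite-sample bounds (Theorem 1 and Corollary 1)

**Proof of Theorem 1.** We have $E[\bar P_s\mid P]=(1-\epsilon_s)P+\epsilon_sP^0$. Since $v$ is concave, Jensen's inequality gives $R_s\le C(\epsilon_s)$.

Let $\tilde P_s$ be the measure on the left of (2). Direct calculation gives

$$\bar P_s=(1-\kappa\epsilon_s)\tilde P_s+\kappa\epsilon_sP^0.$$

Apply (2) with $\Psi(\mu)=-v((1-\kappa\epsilon_s)\mu+\kappa\epsilon_sP^0)$ to obtain $R_s\ge C(\kappa\epsilon_s)$. Concavity and $C(0)=0$ give $C(\kappa\epsilon_s)\ge\kappa C(\epsilon_s)$. This proves (i). The two limits in Section 5.1 then prove (ii). ∎

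If (2) held with some $\theta''\in(0,\ln2)$, the same argument would give $R_s\ge(1-\theta'')C(\epsilon_s)$ for all problems. This contradicts (ii) at $s=1$, and completes the proof of Theorem 2.

**Proof of Corollary 1.** By Lemma 1(iii), $\epsilon R_0\le C(\epsilon)\le\epsilon\Delta$. Theorem 1 then gives the first statement of (i).

Let $\hat P_s$ be the empirical distribution and $\hat x$ an SAA solution. Jensen's inequality gives $Ef(\hat x,\hat P_s)=Ev(\hat P_s)\le Ev(P)$. Hence

$$\operatorname{Reg}(\hat x)\le E[f(\hat x,\bar P_s)-f(\hat x,\hat P_s)]=\epsilon_sEf(\hat x,P^0-\hat P_s)\le\epsilon_s\operatorname{osc}(h).$$

For (ii), concavity implies that $C$ increases strictly until it reaches $R_0$. So $C(\epsilon)\le\delta$ exactly when $\epsilon\le\epsilon^*$. By Theorem 1, $\kappa\epsilon_s\le\epsilon^*$ is necessary for $R_s\le\delta$, and $\epsilon_s\le\epsilon^*$ is sufficient.

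Part (iii) is the lower bound in (i), applied to the prior $DP(\alpha+s,\bar P_s)$. ∎

## EC.4. Proof of the asymptotic constant (Theorem 3 and Corollary 2)

We Poissonize the sample size and exchange one atom at a time, as in Lindeberg's replacement method. Only second derivatives of convex functions of one variable then appear, and these exist as measures for every $h$.

**Lemma EC.3.** *Let $0<a\le1$ and $t\ge1$. Let $G\sim\mathrm{Gamma}(a,1)$, let $N$ given $G$ be Poisson with mean $tG$, and put $\tilde G=E[G\mid N]=(a+N)/(1+t)$. For $\tau>0$, define*

$$k_{a,t}(\tau)=\frac ta\big[E(G-\tau)_+-E(\tilde G-\tau)_+\big].$$

*Then $0\le k_{a,t}(\tau)\le2(1+\tau)e^{-\tau}$. As $(a,t)\to(0,\infty)$, $k_{a,t}(\tau)\to e^{-\tau}/2$ uniformly on compact subsets of $(0,\infty)$.*

**Proof.** Nonnegativity is Jensen's inequality. We have $E(\tilde G-\tau)_+\ge E[\tilde G-\tau;G>\tau]$ and $E[G-\tilde G\mid G]=(G-a)/(1+t)$. Hence

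$$k_{a,t}(\tau)\le\frac1aE[G-a;G>\tau]=\frac{\tau^ae^{-\tau}}{\Gamma(1+a)}\le2(1+\tau)e^{-\tau}.$$

For the limit, note that $E(\tilde G-\tau)_+=E[G-\tau;\tilde G>\tau]$. Let $p(w)$ be the probability, given $G=w$, that exactly one of $G$ and $\tilde G$ exceeds $\tau$. Substituting $w=\tau+y/\sqrt t$ gives

$$k_{a,t}(\tau)=\frac1{\Gamma(1+a)}\int_{-\tau\sqrt t}^\infty|y|\,p(w)\,w^{a-1}e^{-w}\,dy.$$

Take any sequence with $a\to0$, $t\to\infty$ and $\tau\to\tau_0>0$. The event $\tilde G>\tau$ is $N>t\tau+\tau-a$. By the central limit theorem, $p(w)\to\Phi(-|y|/\sqrt{\tau_0})$ for each $y\ne0$, where $\Phi$ is the standard normal distribution function.

For $|y|\le1$, the integrand is eventually bounded. For $|y|>1$ and large $t$, the event defining $p(w)$ implies $|N-tw|\ge|y|\sqrt t/2$. Given $G=w$, the fourth central moment of $N$ is $3t^2w^2+tw$. So $p(w)\le16w(3w+1)/y^4$, and the integrand is at most a constant times $|y|^{-3}$. Dominated convergence gives the limit

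$$\frac{e^{-\tau_0}}{\tau_0}\int_{\mathbb R}|y|\,\Phi(-|y|/\sqrt{\tau_0})\,dy=\frac{e^{-\tau_0}}2.$$

Convergence along all such sequences is locally uniform convergence. ∎

**Proof of Theorem 3(i).** If $\Delta=0$, then $R_s=0$ by Corollary 1. Assume $\Delta>0$.

*Step 1: an integral formula for $\Delta$.* Let $\xi$ be as in (F2), and let $z\sim P^0$ be independent of it. The function

$$\phi(w)=-Ev(\xi+w\delta_z),\qquad w\in\mathbb R,$$

is convex and $M$-Lipschitz. Its second derivative is a measure $\nu$ of mass at most $2M$. By (F1) and Lemma 1(ii), $\phi$ is differentiable at $0$, with $\phi'(0)=-Ef(x^*(P),P^0)$. In particular, $\nu(\{0\})=0$.

By (EC.1) and the Mecke equation,

$$\alpha Ev(P)=Ev(\xi)=E\sum_iw_ih(x^*(P),z_i)=-\alpha\int_0^\infty e^{-w}\phi'(w)\,dw.$$

Therefore

$$\Delta=\int_0^\infty e^{-w}\big(\phi'(w)-\phi'(0)\big)\,dw=\int_{(0,\infty)}e^{-\tau}\,\nu(d\tau).\tag{EC.10}$$

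*Step 2: Poissonization.* Fix $t\ge1$ and an integer $m\ge\alpha$, and put $a=\alpha/m$ and $\zeta=t/(1+t)$. Take $m$ independent copies $(G_i,N_i,\tilde G_i)$ of the variables in Lemma EC.3. Independently, take $z_1,\dots,z_m$ i.i.d. from $P^0$, with empirical distribution $Q_m$. Define

$$\xi_m=\sum_iG_i\delta_{z_i},\qquad\tilde\xi_m=\sum_i\tilde G_i\delta_{z_i},\qquad A_m(t)=Ev(\tilde\xi_m)-Ev(\xi_m).$$

Condition on the $z_i$. Then $\xi_m/\|\xi_m\|\sim DP(\alpha,Q_m)$ is independent of the pair formed by $\|\xi_m\|$ and $S=\sum N_i$. Moreover,

$$\Pr(S=s)=\frac{\Gamma(\alpha+s)}{\Gamma(\alpha)\,s!}\,\zeta^s(1-\zeta)^\alpha,\qquad E\,\frac{\alpha+S}{1+t}=\alpha.$$

Given $S=s$, the counts describe a sample of size $s$ from $\xi_m/\|\xi_m\|$. The measure $\tilde\xi_m$ is then $(\alpha+s)/(1+t)$ times the posterior mean. Write $R_s(Q_m)$ for the Bayes regret with base $Q_m$. Homogeneity of $v$ gives

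$$A_m(t)=\sum_s\Pr(S=s)\,\frac{\alpha+s}{1+t}\,ER_s(Q_m).$$

Almost surely, $Q_m\to P^0$ weakly. By (F3) and dominated convergence, as $m\to\infty$,

$$A_m(t)\to A(t):=\alpha(1-\zeta)^{\alpha+1}\sum_s\omega_sR_s\zeta^s,\qquad\omega_s=\frac{\Gamma(\alpha+1+s)}{\Gamma(\alpha+1)\,s!}.\tag{EC.11}$$

*Step 3: replacement.* Let $t\to\infty$ along any sequence. Choose $m=m(t)\to\infty$ so that $t|A_m(t)-A(t)|\to0$. Put

$$\mu_i=\sum_{j<i}G_j\delta_{z_j}+\sum_{j>i}\tilde G_j\delta_{z_j},\qquad\phi_t(w)=-\frac1m\sum_{i=1}^mEv(\mu_i+w\delta_z),$$

where $z\sim P^0$ is independent of everything else. The function $\phi_t$ is convex and $M$-Lipschitz. Let $\nu_t$ be its second derivative.

The objects $\mu_i$, $z_i$ and $(G_i,\tilde G_i)$ are independent. Replacing $\tilde G_i$ by $G_i$ one index at a time therefore gives $A_m(t)=m[E\phi_t(G)-E\phi_t(\tilde G)]$. On $[0,\infty)$, $\phi_t(w)$ differs from $\int_{(0,\infty)}(w-\tau)_+\nu_t(d\tau)$ by an affine function. Since $EG=E\tilde G$,

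$$tA_m(t)=\alpha\int_{(0,\infty)}k_{a,t}(\tau)\,\nu_t(d\tau).\tag{EC.12}$$

We next show that $\phi_t\to\phi$. We have $(1+t)(\tilde G-G)=(a-G)+(N-tG)$ and $E\sqrt G=a\Gamma(a+\frac12)/\Gamma(a+1)\le a\sqrt\pi$. Hence

$$E\|\mu_i-\xi_m\|\le a+mE|G-\tilde G|\le a+\alpha\,\frac{2+\sqrt{\pi t}}{1+t}\to0,$$

uniformly in $i$. By (F2) and (F3), $Ev(\xi_m+w\delta_z)\to Ev(\xi+w\delta_z)$. So $\phi_t\to\phi$ pointwise on $\mathbb R$.

By convexity, the one-sided derivatives of $\phi_t$ converge to $\phi'$ wherever $\phi$ is differentiable. Thus $\nu_t\to\nu$ weakly on every bounded interval whose endpoints are not atoms of $\nu$.

Choose $0<\delta<B$ that are not atoms of $\nu$, and split the integral in (EC.12) at these points. Lemma EC.3 gives the following three estimates.

- The part over $(\delta,B]$ converges to $\frac12\int_{(\delta,B]}e^{-\tau}\nu(d\tau)$.
- The part over $(0,\delta]$ has upper limit at most $2\nu((0,\delta])$, because $0$ is not an atom of $\nu$.
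- The part over $(B,\infty)$ is at most $4M(1+B)e^{-B}$.

Let $\delta\to0$ and $B\to\infty$. By (EC.10), $tA(t)\to\alpha\Delta/2$.

*Step 4: return to a fixed sample size.* By (EC.11),

$$\sum_s\omega_sR_s\zeta^s\sim\frac\Delta2(1-\zeta)^{-\alpha}.$$

Fact (F4) and $\omega_s\sim s^\alpha/\Gamma(\alpha+1)$ give

$$\sum_{s\le n}\omega_sR_s\sim\frac{\Delta\,n^\alpha}{2\Gamma(\alpha+1)},\qquad\sum_{s\le n}\omega_s\sim\frac{n^{\alpha+1}}{(\alpha+1)\Gamma(\alpha+1)}.$$

For fixed positive $\lambda\ne1$, the $\omega$-weighted average of $R_s$ over $s$ between $n$ and $\lambda n$ is therefore asymptotic to

$$\frac\Delta{2n}\cdot\frac{(\alpha+1)(\lambda^\alpha-1)}{\lambda^{\alpha+1}-1}.$$

Since $R_s$ is nonincreasing, this average is at most $R_n$ if $\lambda>1$, and at least $R_n$ if $\lambda<1$. Letting $\lambda\to1$ from both sides gives $nR_n\to\alpha\Delta/2$. Finally, $C(\epsilon_s)\sim\alpha\Delta/s$ by Lemma 1(iii). ∎

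**Proof of Theorem 3(ii).** Put $\mu=\alpha P^0-\alpha'Q$. The design $x_s'$ minimizes $(\alpha+s)f(\cdot,\bar P_s)-f(\cdot,\mu)$. Comparing it with $x_s$ gives

$$0\le(\alpha+s)\big(\operatorname{Reg}(x_s')-R_s\big)\le E\big[f(x_s',\mu)-f(x_s,\mu)\big].$$

Almost surely, the empirical distribution converges weakly to $P$. So all limit points of $x_s$ and $x_s'$ minimize $f(\cdot,P)$. By Lemma 1(ii), both $f(x_s',\mu)$ and $f(x_s,\mu)$ converge to $f(x^*(P),\mu)$. The right side tends to zero by bounded convergence, and (i) gives the result. ∎

**Proof of Theorem 3(iii).** Given $D_s$, the measures $P$ and $P'$ are independent with the same law. Hence

$$Ef(x^*(P'),P)=Ef(x^*(P'),\bar P_s)=Ef(x^*(P),\bar P_s).$$

Conditioning the last expression on $P$ gives $Ef\big(x^*(P),(1-\epsilon_s)P+\epsilon_sP^0\big)=Ev(P)+\epsilon_s\Delta$. ∎

**Proof of Corollary 2.** For $P\in\mathcal A$, Taylor expansion gives $s[f(x_s,P)-v(P)]\leadsto\frac12Z^\top V_PZ$, with $Z\sim N(0,\Sigma_P)$. The variables are nonnegative, so

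$$\liminf_{s\to\infty}\ sE[f(x_s,P)-v(P)\mid P]\ge\tfrac12\operatorname{tr}(V_P\Sigma_P).$$

Integrate over $\mathcal A$, and apply Fatou's lemma and Theorem 3(i). ∎
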